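# A speed limit for recurrent networks in compressive sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast an analog network can recover a $k$-sparse signal of length $n$ from $m$ measurements. The network may have any size. Its recurrent and input weight matrices have norm at most one, and its neurons have Lipschitz outputs and monotone self-feedback of any slope. Let $G$ be the gain from the measurements to the state, and $K$ the gain from the state to the output. For every restricted isometry matrix with $k\le m\le n\le km^{1/4}$, we prove that recovery at time $T$ requires $KG(T+1)\ge c\sqrt{n/m}$. In the same range, a Lagrange programming neural network (LPNN) for a separable convex program with linear constraints needs $T+1\ge c(n/m)^{1/4}$, whatever its gain. For random $\pm1$ matrices with $m\ge Ck\ln(en/k)$, a globally stable leaky LPNN attains the first bound up to a constant and the second up to a logarithm, at a fixed accuracy.

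**Keywords:** Neural circuit; Settling time; Lower bound; Invariance principle

## 1. Introduction

Analog networks are proposed for optimization mainly because they promise answers in real time [2,3]. Leung, Sum and Constantinides [1] applied the LPNN approach to compressive sampling. They proved global convergence for noiseless measurements and local stability for noisy ones. They also noted that other activations and cascaded neurons can be used. The convergence time was observed only in simulation.

Particular circuits are now well understood. The locally competitive algorithm (LCA) [4] converges exponentially under restricted isometry conditions [5]. LPNNs have been extended to nondifferentiable objectives [6] and made globally stable in that setting [7]. Rates for digital solvers are given in [8]. These results are all upper bounds. They leave open whether hidden neurons, other activations or optimized weights could give a much faster circuit.

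Existing lower bounds do not settle this question. Those for splitting methods use specially constructed objectives [9]. Those for first-order methods allow the measurement matrix to be used only through matrix–vector products [10]. A circuit, however, is designed after the matrix is known. The expressive power and depth of 1-Lipschitz networks are studied in [11,12], but we are not aware of a settling time bound for sparse recovery that holds for networks of unrestricted size.

This paper proves such a bound. Time is measured in the unit for which the weight matrices have norm at most one. For restricted isometry matrices with $k\le m\le n\le km^{1/4}$, every network of the form defined in Section 2.2 that recovers $k$-sparse signals at time $T$ satisfies

$$KG(T+1)\ge c\sqrt{n/m}.\tag{1}$$

Thus a circuit must be slow, or amplify its input strongly, or be sensitive to disturbances of its state. For larger $n$ the bound holds with $ck^{1/2}m^{-3/8}$ on the right. LPNNs for separable convex programs with linear constraints have $K=1$ and $G\le\max\{1,T\}$, so for them (1) restricts time alone. For random $\pm1$ matrices with enough measurements, we show that a leaky form of the first network of [1] meets (1) up to a constant.

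The proof shows that, to a fast and insensitive network, sparse measurements behave like Gaussian noise. The square root and the accumulation of errors over time parallel the lower bounds for quantum search [13,14]. The main tool adapts the invariance principle of Mossel, O'Donnell and Oleszkiewicz [15]. The idea of carrying all derivatives of a polynomial to set a local smoothing scale comes from [16,17].

Section 2 defines the signals and networks. Section 3 proves the lower bounds. Section 4 gives the matching network and shows that the assumption on the matrix cannot be dropped. Section 5 concludes.

## 2. Background

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\|X\|_{\rm rms}=(\mathbb E|X|^2)^{1/2}$. The letters $C,c$ denote positive absolute constants.

### 2.1. Compressive sampling

The measurements are $b=\Phi x$, where $\Phi\in\mathbb R^{m\times n}$ has columns $\phi_i$ and $k\le m\le n$. The matrix has the restricted isometry property (RIP) of order $k$ with constant $\delta<1$ if $\big||\Phi v|^2-|v|^2\big|\le\delta|v|^2$ for all $k$-sparse $v$. Our lower bounds use only a weak form of its upper half, together with a range condition:

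- **(A1)** $|\Phi v|\le2|v|$ for every $k$-sparse $v$.
- **(A2)** $n\le km^{1/4}$.

If $\Phi$ has independent $\pm1/\sqrt m$ entries and $m\ge C\delta^{-2}k\ln(en/k)$, then with probability at least $1-Ce^{-c\delta^2m}$ it has the RIP of order $2k$ with constant $\delta$, and $\|\Phi\|\le C\sqrt{n/m}$ [18,19].

We test networks on the random signal

$$x=\sum_{l=1}^k\epsilon_le_{i_l},\tag{2}$$

where the signs $\epsilon_l$ and the indices $i_l$ are independent and uniform. It is $k$-sparse and $\mathbb E|x|^2=k$. With $\rho=k/n$, we have $\mathbb Exx^T=\rho I$.

### 2.2. Recurrent networks and LPNNs

A *recurrent network* with state $z\in\mathbb R^N$ is

$$\frac{dz}{dt}=-\varphi(z)+W\psi(z)+Ub,\qquad \hat x(t)=V\psi(z(t)).\tag{3}$$

Both $\varphi$ and $\psi$ act coordinatewise. Each $\varphi_j$ is nondecreasing and locally Lipschitz, with no bound on its slope, and includes any bias. Each $\psi_j$ is 1-Lipschitz. The initial state does not depend on $b$. All of these data, including $N$, may depend on $\Phi$.

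We assume $\|W\|,\|U\|\le1$. This only fixes the unit of time: running a circuit with $\max\{\|W\|,\|U\|\}=w$ for time $t$ corresponds to $T=wt$. Hopfield networks and the LCA have the form (3).

For a reading time $T$, we use two gains.

- The *input gain* is a number $G\ge1$ such that $b\mapsto z(t)$ is $G$-Lipschitz for all $t\le T$.
- The *disturbance gain* is a number $K\ge\|V\|$ such that $z(t)\mapsto\hat x(T)$ is $K$-Lipschitz for all $t\le T$ and all $b$.

A network *recovers at time $T$* if, for some $R>0$, we have $|\hat x(T)-x|\le R/4$ for all $k$-sparse $x$ with $|x|\le R$.

We call (3) *passive* if $\psi$ is the identity, $W+W^T\preceq0$ and $\|V\|\le1$. The difference $\Delta$ between two trajectories then obeys $\frac12\frac d{dt}|\Delta|^2\le|\Delta||\Delta b|$. Hence we can take

$$K=1,\qquad G=\max\{1,T\}.\tag{4}$$

Consider any program $\min\sum_jf_j(u_j)$ subject to $Au=A'b$, with convex $C^2$ functions $f_j$. Its LPNN is

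$$\frac{du}{dt}=-f'(u)+A^T\lambda,\qquad\frac{d\lambda}{dt}=A'b-Au .$$

If the output is read from some of the variable neurons, this network is passive after rescaling time. This covers the first network of [1], with any increasing smooth activation and any number of hidden neurons.

## 3. Lower bounds for compressive sampling

We begin with a normalization. Replace each of the $m$ singular values $s$ of $\Phi$ by $\sqrt{s^2+1}$ to obtain $\tilde\Phi$. Then $\Phi=B\tilde\Phi$ with $\|B\|\le1$. A network for $\Phi$ becomes one for $\tilde\Phi$ when $U$ is replaced by $UB$, and neither gain increases.

Under (A1), splitting the columns into groups of at most $k$ gives $\|\tilde\Phi\|^2\le5\lceil n/k\rceil$. Under (A1) and (A2), we may therefore assume that

$$|\Phi v|^2\le5|v|^2\ \ (v\ k\text{-sparse}),\qquad \rho I\preceq\Sigma:=\rho\Phi\Phi^T\preceq10I,\qquad 1\le n/m\le k\rho^3.\tag{5}$$

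The last inequality restates (A2). Section 3.1 assumes (5). Put $\eta=\sqrt{km/n}$.

### 3.1. Sparse signal and Gaussian input

Write $\Phi x=\sum_ly_l$, where $y_l=\epsilon_l\phi_{i_l}$. Let $g_1,\dots,g_k$ be independent $N(0,\Sigma/k)$ vectors and let $g=\sum_lg_l$. The vectors $y_l$ and $g_l$ are symmetric and have the same covariance. Also $\mathbb E|g|^2=\mathbb E|\Phi x|^2\le5k$.

For a Lipschitz map $F:\mathbb R^m\to\mathbb R^d$, let $T_j$ be the $j$-th derivative of $u\mapsto\mathbb EF(g+u)$ at zero. It is a symmetric $j$-linear map. With $D=\lceil1/\rho\rceil$, define

$$\Gamma F(y_1,\dots,y_k)=\sum_{S\subseteq\{1,\dots,k\},\ |S|\le D}T_{|S|}(y_S),\tag{6}$$

where $y_S$ lists the $y_l$ with $l\in S$. Unless other arguments are shown, $\Gamma F$ is evaluated at the sparse inputs $y_l$. The operator $\Gamma$ is linear and commutes with multiplication by a matrix. It preserves constants and sends the identity map to $\Phi x$.

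Let $|T_j|_{(i)}$ be the Frobenius norm of $T_j$ after $\Sigma^{1/2}$ is applied in $i$ of its slots, and put $a_j=|T_j|_{(j)}^2/j!$. The Hermite expansions of $F$ and $\nabla F$ give

$$\mathbb E|F(g)|^2=\sum_ja_j,\qquad \mathcal E:=\mathbb E|\nabla F(g)|^2=\sum_{i\ge0}\frac{|T_{i+1}|_{(i)}^2}{i!},\qquad\sum_jja_j\le10\mathcal E.\tag{7}$$

**Lemma 1.** *The following hold.*

*(a)* $\|\Gamma F\|_{\rm rms}\le\|F(g)\|_{\rm rms}$.

*(b)* $\mathbb E|F(g)-\Gamma F(g_1,\dots,g_k)|^2\le C\rho\mathcal E$.

*(c) If $\Psi\in\mathbb R^{d\times n}$ has singular values $s_1\ge s_2\ge\cdots$, then* $\mathbb E|\Gamma F-\Psi x|^2\ge\rho\sum_{j>m}s_j^2$.

**Proof.** The terms in (6) are orthogonal for either kind of input. Hence $\mathbb E|\Gamma F|^2=\sum_{j\le D}\pi_ja_j$, where $\pi_j=j!\binom kjk^{-j}\in[1-j^2/k,1]$. This proves (a).

Gaussian integration by parts gives $\mathbb E\,F(g)\cdot T_j(g_S)=k^{-j}|T_j|_{(j)}^2$ for $|S|=j$. So the left side of (b) equals

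$$\sum_{j\le D}(1-\pi_j)a_j+\sum_{j>D}a_j\le\Big(\frac Dk+\frac1D\Big)\sum_jja_j.$$

By (5), $D/k\le2\rho$, and (b) follows.

For (c), the terms with $|S|\neq1$ are orthogonal to $T_1\Phi x-\Psi x$. The error is therefore at least $\rho|T_1\Phi-\Psi|^2$, and $T_1\Phi$ has rank at most $m$. □

Part (c) says that $\Gamma F$ cannot recover the signal. We will show that a fast network stays close to a function of this form. For this we need a smooth substitute for squared distance.

**Lemma 2.** *Let $q(u)$ be the squared distance from $u$ to a nonempty closed subset of $\mathbb R^d$. For any Euclidean space of vectors $Y$, there is a function $\Theta(u,Y)$, smooth where $Y\ne0$, such that*

$$q(u)\le2\Theta(u,Y)+2|Y|^2,\qquad\Theta(u,Y)\le4q(u)+4|Y|^2.\tag{8}$$

*At each point $P=(u,Y)$ with $Y\neq0$, the remainder*

$$\mathcal R_P(a)=\tfrac12\Theta(P+a)+\tfrac12\Theta(P-a)-\Theta(P)-\tfrac12\nabla^2\Theta(P)[a,a]$$

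*satisfies*

$$|\mathcal R_P(a)|\le C\min\{|a|^2,\ d|a|^4/|Y|^2\}.\tag{9}$$

**Proof.** We use the Lasry–Lions regularization [20],

$$Q(u)=\sup_w\{q(w)-2|u-w|^2\}.$$

Since $q(w)\le2q(u)+2|u-w|^2$, we have $q\le Q\le2q$. The function $Q(u)+2|u|^2$ is a supremum of affine functions, so it is convex. The function $Q(u)-2|u|^2$ is the supremum over $w$ of $(q(w)-|w|^2)-|w-2u|^2$. This expression is jointly concave, so its supremum is concave. Therefore $\nabla Q$ is 4-Lipschitz.

Let $\xi$ be standard Gaussian in $\mathbb R^d$. Define

$$h(u,r)=\mathbb EQ(u+r\xi/\sqrt d),\qquad\Theta(u,Y)=h(u,|Y|).$$

The triangle inequality for distance gives (8). Equivalently, $\Theta(u,Y)=\mathbb EQ(u+\Xi Y)$, where the matrix $\Xi$ has independent $N(0,1/d)$ entries. Since $\mathbb E|a_0+\Xi a_1|^2=|a_0|^2+|a_1|^2$, the gradient of $\Theta$ is 4-Lipschitz. This gives the first bound in (9). It also gives the second when $|a|\ge|Y|/2$.

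For the remaining case, we bound the derivatives of $h$. First, $|\partial_rh|\le4r$. A second derivative of $h$ is the average of the bounded Hessian of $Q$ against two vectors of the form $v_0+v_1\xi/\sqrt d$. Write this average as an integral over $w=u+r\xi/\sqrt d$. Further derivatives then act only on $\xi$ and on the Gaussian density.

Along a unit direction $(v_0,v_1)$, the derivative of $\xi/\sqrt d$ and the logarithmic derivative of the density are, respectively,

$$-\frac{v_0+v_1\xi/\sqrt d}{r},\qquad\frac{\sqrt d\,v_0\cdot\xi+v_1(|\xi|^2-d)}r.$$

Their fixed moments are of size $O(\sqrt d/r)$, and those of their derivatives are of size $O(d/r^2)$. Hence $\|\nabla^jh\|\le C(\sqrt d/r)^{j-2}$ for $j=2,3,4$.

Now let $a=(a_0,a_1)$ with $|a|\le|Y|/2$, and let $|t|\le1$. The function $r(t)=|Y+ta_1|$ lies between $|Y|/2$ and $2|Y|$, and $|r^{(j)}|\le C|a|^j/|Y|^{j-1}$ for $1\le j\le4$. By the chain rule, the fourth derivative of $t\mapsto\Theta(P+ta)$ is at most $Cd|a|^4/|Y|^2$ in absolute value. Taylor's formula gives (9). □

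Call a map $\sigma$ *local* if it acts separately on disjoint groups of coordinates, and on each group it is 2-Lipschitz with at most $3n/m$ inputs and at most $3n/m$ outputs. Coordinatewise 1-Lipschitz activations are local.

**Theorem 1.** *Assume (5). For every Lipschitz map $f:\mathbb R^m\to\mathbb R^N$ and every local map $\sigma$,*

$$\|\Gamma(\sigma\circ f)-\sigma(\Gamma f)\|_{\rm rms}\le C\eta\operatorname{Lip}(f).\tag{10}$$

**Proof.** Consider one group, with inputs $f_*$. Let $F=(f_*,\sigma(f_*))$, and let $q$ be the squared distance to the graph of $\sigma$ on this group. The dimension of $F$ is $d\le6n/m\le6k\rho^3$. We claim that

$$\mathbb E\,q(\Gamma F)\le C\rho\mathcal E.\tag{11}$$

The claim implies (10). Indeed, $|\beta-\sigma(\alpha)|^2\le5q(\alpha,\beta)$ and $\mathcal E\le5\mathbb E|\nabla f_*(g)|^2$. Summing over the groups bounds the square of the left side of (10) by $C\rho\,\mathbb E|\nabla f(g)|^2\le C\rho m\operatorname{Lip}(f)^2$.

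To prove (11), define the tensors

$$J_j=\sum_{|S|\le D-j}T_{j+|S|}(y_S,\cdot)\qquad(0\le j\le D),$$

which have $j$ free slots. Put $\omega=\rho/2$ and $Y=(\omega^jJ_j)_{1\le j\le D}$. Note that $J_0=\Gamma F$.

Allow each input to be $y_l$, $g_l$ or zero. Orthogonality, $\Sigma\succeq\rho I$ and (7) give, for $j\ge1$,

$$\mathbb E|J_j|^2\le\sum_{i\le D-j}\frac{|T_{j+i}|_{(i)}^2}{i!}\le\Big(\frac D\rho\Big)^{j-1}\mathcal E.$$

Since $\omega^2D/\rho\le1/2$, it follows that

$$\mathbb E|Y|^2\le2\omega^2\mathcal E.\tag{12}$$

We replace $y_l$ by $g_l$, one index at a time, in $\mathbb E\Theta(J_0,Y)$. Fix all inputs except the $l$-th, which we call $v$. Let a superscript $0$ denote the value at $v=0$. Then $J_j=J_j^0+J_{j+1}^0v$, with $J_{D+1}=0$. Hence

$$(J_0,Y)=P+Av,\qquad P=(J_0^0,Y^0),\qquad|A|=|Y^0|/\omega.\tag{13}$$

If $Y^0=0$, the replacement changes nothing. Otherwise, symmetry and equality of covariances show that the change is at most $\mathbb E|\mathcal R_P(Ay_l)|+\mathbb E|\mathcal R_P(Ag_l)|$.

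For the sparse input, let $H$ index the $k$ largest values of $|A\phi_i|$. By (5),

$$\sum_{i\in H}|A\phi_i|^2\le5|A|^2,\qquad\max_{i\notin H}|A\phi_i|^2\le\frac{5|A|^2}k,\qquad\sum_i|A\phi_i|^2\le\frac{10|A|^2}\rho.$$

Use the first bound of (9) on $H$ and the second outside $H$. By (13),

$$\mathbb E|\mathcal R_P(Ay_l)|\le\frac Cn|A|^2\Big(1+\frac d{k\rho\omega^2}\Big)\le\frac Cn|A|^2.$$

For the Gaussian input, $\mathbb E|Ag_l|^4\le3(10|A|^2/k)^2$. Thus

$$\mathbb E|\mathcal R_P(Ag_l)|\le\frac{Cd|A|^2}{k^2\omega^2}\le\frac Cn|A|^2.$$

By (12) and (13), $\mathbb E|A|^2\le2\mathcal E$. The $k$ replacements therefore change $\mathbb E\Theta$ by at most $C\rho\mathcal E$. Applying (8) and (12) at both ends gives

$$\mathbb Eq(\Gamma F)\le8\,\mathbb Eq(\Gamma F(g_1,\dots,g_k))+C\rho\mathcal E.$$

Since $F(g)$ lies on the graph, Lemma 1(b) proves (11). □

The bound in Theorem 1 does not depend on the number of neurons. Each application of the activations costs a relative error of order $\sqrt{m/n}$, times the gain.

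### 3.2. Recurrent networks

**Theorem 2.** *Assume (A1) and (A2), and let $x$ be the signal (2). Every network (3) satisfies*

$$\|\hat x(T)-x\|_{\rm rms}\ge\sqrt k\left(\sqrt{1-\frac mn}-CKG(T+1)\sqrt{\frac mn}\right).\tag{14}$$

**Proof.** Normalize as in (5), and regard states and outputs as functions of $b$. By Lemma 1(c) with $\Psi=I$, it is enough to show that the output on input $\Phi x$ satisfies

$$\|\hat x(T)-\Gamma\hat x(T)\|_{\rm rms}\le CKG(T+1)\eta.\tag{15}$$

Subtract the trajectory for $b=0$ from the state. The activations become time dependent and vanish at zero, and the output is shifted by a constant. Now $z(0)=0$ and $|z(t)|\le G|b|$.

*One time interval.* Let $I$ be an interval of length at most $1/2$. For a function on $I$, let $|\cdot|$ be its $L^2$ norm. Given a state $\zeta$ and a driving function $h$, solve $w'=-\varphi(t,w)+h$ on $I$, starting from $\zeta$. Let $S_1(\zeta,h)$ be the final state and let $S_2(\zeta,h)=\psi(\cdot,w(\cdot))$.

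Two such solutions satisfy, in each coordinate,

$$\sup_I|\Delta w_j|\le|\Delta\zeta_j|+\sup_{s,t\in I}\Big|\int_s^t\Delta h_j\Big|.\tag{16}$$

To see this, integrate from the last zero of $\Delta w_j$, or from the start of $I$ if there is none. On that interval, monotonicity of $\varphi_j$ can only reduce $|\Delta w_j|$. It follows, for each neuron and for the whole network, that

$$|\Delta S_1|\le|\Delta\zeta|+|\Delta h|,\qquad|\Delta S_2|\le|\Delta\zeta|+\tfrac12|\Delta h|.\tag{17}$$

A trajectory of (3) has $h=WS_2(\zeta,h)+Ub$. Hence $|\Delta h|\le2(|\Delta\zeta|+|\Delta b|)$. In particular, $|h|\le2(|\zeta|+|b|)$.

Divide $I$ into $M=\lceil n/m\rceil$ equal cells, and let $\Pi$ average over each cell. In an integral of $h-\Pi h$, only the two incomplete cells contribute. By (16), replacing $h$ by $\bar h=\Pi h$ changes each of $S_1,S_2$ by at most $2|h|/\sqrt M$. Thus every trajectory, with final state $\zeta^+$, satisfies

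$$\zeta^+=S_1(\zeta,\bar h)+r_1,\qquad\bar h=W\Pi S_2(\zeta,\bar h)+Ub+r_2,\tag{18}$$

where $|r_1|,|r_2|\le4(|\zeta|+|b|)/\sqrt M$. The map $(\zeta,\bar h)\mapsto(S_1,\Pi S_2)$ is local, since each neuron has $M+1\le3n/m$ inputs and outputs and obeys (17).

*Applying $\Gamma$.* Along the actual trajectory, $(\zeta,\bar h)$ is a $CG$-Lipschitz function of $b$. At input $g$, the residuals in (18) have root mean square at most $CG\sqrt{k/M}\le CG\eta$. Apply $\Gamma$ to (18), and use Lemma 1(a) and Theorem 1. We find that $(\Gamma\zeta,\Gamma\bar h,\Gamma\zeta^+)$ satisfies (18) with $b=\Phi x$, with residuals of root mean square at most $CG\eta$.

Now restart the network from $\Gamma\zeta$ with input $\Phi x$. This trajectory also satisfies (18). Its residuals obey the same bound, because $\|\Gamma\zeta\|_{\rm rms}\le G\sqrt{5k}$. Subtract the two versions of (18). The factor $1/2$ in (17) bounds the difference of the driving functions by twice the sum of the residual norms. Consequently, the restarted trajectory ends within $CG\eta$ of $\Gamma\zeta^+$ in root mean square.

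*Summing over time.* Divide $[0,T]$ into at most $2T+1$ such intervals, with endpoints $t_0=0,\dots,t_L=T$. Let $X_j$ be the output at time $T$ when the network is restarted at $t_j$ from $\Gamma z(t_j)$, with input $\Phi x$. Then $X_0=\hat x(T)$, and the definition of $K$ gives

$$\|X_{j+1}-X_j\|_{\rm rms}\le CKG\eta.$$

Finally, Theorem 1 for the output activation gives $\|X_L-\Gamma\hat x(T)\|_{\rm rms}\le C\|V\|G\eta$. Summing proves (15). □

No linear estimator has error below $\sqrt{k(1-m/n)}$. Theorem 2 thus says that a network gains essentially nothing over linear estimation until $KG(T+1)$ is of order $\sqrt{n/m}$.

**Corollary 1.** *Assume (A1), and put $\Lambda=\min\{\sqrt{n/m},\,k^{1/2}m^{-3/8}\}$. A network that recovers at time $T$ satisfies $KG(T+1)\ge c\Lambda$. If it is passive, then also $T+1\ge c\sqrt\Lambda$. Under (A2), $\Lambda=\sqrt{n/m}$.*

**Proof.** Rescaling voltages preserves the form (3) and both gains, so we may take $R=2\sqrt k$. The map $b\mapsto\hat x(T)$ is $KG$-Lipschitz. Comparing two opposite signals of norm $R$ gives $KG\ge3/8$.

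Keep only $n'=\min\{n,\lfloor km^{1/4}\rfloor\}$ columns and the corresponding outputs. If $n'\le16m$, then $\Lambda$ is bounded and the first claim follows. Otherwise Theorem 2 applies in dimension $n'$.

Comparing $x$ with its radial projection onto the ball of radius $R$ gives

$$|\hat x(T)-x|\le\sqrt k/2+(2KG+1)(|x|-R)_+.$$

For the signal (2), $\operatorname{Var}|x|^2\le2k^2/n'$. Also $(|x|-R)_+\le\big||x|^2-k\big|/(4\sqrt k)$. The last term therefore has root mean square at most $5KG\sqrt{k/n'}$. Combining this with (14) proves the first claim. The second follows from (4). □

### 3.3. Layered networks

The same law holds for unrolled algorithms and deep networks. Consider

$$u_t=W_tz_{t-1}+U_tb+c_t,\qquad z_t=\sigma_t(u_t)\quad(1\le t\le T),\qquad\hat x=Vz_T,\tag{19}$$

with fixed $z_0$ and local maps $\sigma_t$. The widths and weights are unrestricted. Let $G_t$ be the Lipschitz constant of $b\mapsto u_t$. Let $K_t$ bound that of $z_t\mapsto\hat x$ for every fixed $b$.

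**Theorem 3.** *Under (A1) and (A2), the bound (14) holds for (19) with $\sum_tK_tG_t$ in place of $KG(T+1)$.*

**Proof.** Normalize as in (5). We have $\Gamma u_t=W_t\Gamma z_{t-1}+U_t\Phi x+c_t$. By Theorem 1, one layer applied to $\Gamma z_{t-1}$ gives a state within $CG_t\eta$ of $\Gamma z_t$. Restarting at successive layers yields $\|\hat x-\Gamma\hat x\|_{\rm rms}\le C\eta\sum_tK_tG_t$. Now apply Lemma 1(c). □

For example, suppose that all weight matrices and activations are nonexpansive, and that $n\ge2m$. Then $K_t\le1$ and $G_t\le t$, so mean square error $k/4$ requires depth $c(n/m)^{1/4}$. If $b$ enters only the first layer, it requires depth $c\sqrt{n/m}$. Both statements hold at every width.

### 3.4. Non-sparse signal

Let the signal be $s=\Psi x\in\mathbb R^p$, where $p\ge m$ and the dictionary satisfies $\Psi\Psi^T=(n/p)I$. Let $b=\Phi_0s$, and suppose that $\Phi=\Phi_0\Psi$ satisfies (A1) and (A2). For a network with output $\hat s$, (15) and Lemma 1(c) give

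$$\|\hat s(T)-s\|_{\rm rms}\ge\sqrt k\left(\sqrt{1-\frac mp}-CKG(T+1)\sqrt{\frac mn}\right).$$

The cost is governed by the number $n$ of dictionary elements. It remains of order at least $\sqrt{n/m}$ even when the signal is compressed only by a factor of two.

## 4. Fast networks

### 4.1. Recovery from noisy measurements

Put $\kappa=1/\max\{2,\|\Phi\|\}$. We rescale the first network of [1] and add a leak to each neuron:

$$\frac{du}{dt}=-\theta\tanh(au)-\gamma u+\kappa\Phi^T\lambda,\qquad\frac{d\lambda}{dt}=\kappa(1+\mu)b-\kappa\Phi u-\gamma\lambda.\tag{20}$$

Its output is $u$. The analysis of the equilibrium follows the standard RIP argument [21].

**Theorem 4.** *Let $\Phi$ have the RIP of order $2k$ with constant $0<\delta\le1/10$. Let $R>0$, $0\le\alpha\le1$ and $0<\mu\le1/(2\kappa)$. Set*

$$\beta=\frac{\delta\mu}{1+\mu}+\alpha,\quad G=\frac{1+\mu}{\sqrt\mu},\quad\gamma=\kappa\sqrt\mu,\quad\theta=\frac{4\kappa G\beta R}{\sqrt k},\quad a\ge\frac{3n}{\beta R\sqrt k}.$$

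*Then (20) is passive, has input gain $G$, and is globally exponentially stable with rate $\gamma$. Suppose that $b=\Phi x+\xi$, where $x$ is $k$-sparse, $|x|\le R$ and $|\xi|\le\alpha R$. Starting from rest,*

$$|u(t)-x|\le(C\beta+3Ge^{-\gamma t})R.\tag{21}$$

**Proof.** The coupling matrix is skew-symmetric with norm at most one, and $\kappa(1+\mu)\le1$. Differences of trajectories satisfy

$$\frac d{dt}|\Delta|\le-\gamma|\Delta|+\kappa(1+\mu)|\Delta b|.$$

This gives the gain and the rate. Put $\nu=2(1+\mu)\beta R$. Eliminating $\lambda$ shows that the equilibrium $u^*$ is the unique minimizer of

$$\frac{2\nu}{\sqrt k}\sum_i\frac{\ln\cosh(au_i)}a+\frac\mu2|u|^2+\frac12|\Phi u-(1+\mu)b|^2.$$

The equilibrium state has norm at most $G|b|\le3GR$. It remains to bound $h=u^*-x$.

At $x$, the quadratic part of the objective has gradient $-r$, where

$$r=\mu(\Phi^T\Phi-I)x+(1+\mu)\Phi^T\xi.$$

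By the RIP, any $k$ entries of $r$ have norm at most $\nu$.

Let $S$ be a set of size $k$ containing the support of $x$. Split its complement into groups $S_1,S_2,\dots$ of $k$ indices, in decreasing order of $|h_i|$. Put $h_0=h_{S\cup S_1}$ and $\ell=|h_{S^c}|_1/\sqrt k$. Then $\sum_{j\ge2}|h_{S_j}|\le\ell$, so $r\cdot h\le\nu(\sqrt2|h_0|+\ell)$.

Compare the objective at $u^*$ and at $x$, using $0\le|t|-a^{-1}\ln\cosh(at)\le a^{-1}\ln2$. We obtain

$$\tfrac12(\mu|h|^2+|\Phi h|^2)+\nu\ell\le\nu\left(\tfrac72|h_0|+\tfrac12\beta R\right).\tag{22}$$

If $|h_0|\le\beta R$, then $|h|\le|h_0|+\ell\le5\beta R$. Otherwise $\ell\le4|h_0|$, and the RIP gives

$$(1-\delta)|h_0|^2\le\sqrt{1+\delta}\,|h_0||\Phi h|+\sqrt2\,\delta|h_0|\ell.$$

Hence $|\Phi h|\ge|h_0|/4$. Now (22) gives $|h|\le5|h_0|\le C\nu/(1+\mu)\le C\beta R$. □

**Corollary 2.** *Let $\Phi$ have independent $\pm1/\sqrt m$ entries. Assume $m\ge Ck\ln(en/k)$ and (A2). With probability at least $1-Ce^{-cm}$, the following hold.*

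*(a) Among passive networks of any size with input gain $2$, the optimal recovery time satisfies*

$$c\sqrt{n/m}\le T+1\le C\sqrt{n/m}.$$

*(b) Among all passive networks, it satisfies*

$$c(n/m)^{1/4}\le T+1\le C(n/m)^{1/4}\ln(2n/m).$$

**Proof.** The lower bounds are Corollary 1. For the upper bounds, take $\alpha=0$ and a small absolute constant $\delta$, so that $C\beta\le1/8$ in (21). Recovery holds from time $T=\gamma^{-1}\ln(24G)$ onward, and $1/\kappa\le C\sqrt{n/m}$. Choose $\mu=1$ for (a) and $\mu=1/(2\kappa)$ for (b). □

Every intermediate value $1\le\mu\le1/(2\kappa)$ gives $GT\le C\sqrt{n/m}\ln(24G)$. So (20) follows the trade-off (1) between these two cases, up to a logarithm.

### 4.2. Matrices without restricted isometry

The lower bound depends on the matrix, and not only on the compression ratio. We show this by combining the bucket idea of sketching algorithms [22] with the correlation maps of wide layers [23].

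**Theorem 5.** *Let $q$ divide $n$. There is a matrix with unit columns and at most $Cq\ln(2n)$ rows, and a layered network (19) with coordinatewise activations, such that the signal (2) satisfies*

$$\sum_tK_tG_t\le C\ln(2n),\qquad\mathbb E|\hat x-x|^2\le\frac{Ck^2\ln^2(2n)}q.$$

**Proof.** Take a block diagonal matrix with $q$ blocks of $B=n/q$ columns. In each block use the columns $(1,p_i)/\sqrt2$. Here the $p_i$ are unit vectors in dimension $O(\ln 2B)$ with $|p_i\cdot p_j|\le1/4$ for $i\ne j$. Random sign vectors provide such a family.

We decode each block separately. The first layer takes the absolute value of the first coordinate. A one-sparse block $te_i$ is thereby mapped to $|t|$ times one of the $2B$ unit vectors $(1,\pm p_i)/\sqrt2$. Their pairwise correlations are at most $5/8$ in absolute value.

Suppose that finitely many unit vectors $v_s$ have correlations at most $r$ in absolute value. Let $w$ be standard Gaussian. The mean of a finite-dimensional random vector lies in the convex hull of its range. So there is a finitely supported law, with points $w_j$ and weights $\tau_j$, that has the same means of $ww^T$, $|w\cdot v_s|$ and $|w\cdot v_s||w\cdot v_{s'}|$.

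The matrix with rows $\sqrt{\tau_j}\,w_j^T$ is an isometry. Apply it, take absolute values, and project out the vector $(\sqrt{\tau_j})_j$. The images of $v_s$ and $v_{s'}$ have inner product

$$\operatorname{Cov}(|w\cdot v_s|,|w\cdot v_{s'}|)=\sum_{j\ge1}\alpha_j(v_s\cdot v_{s'})^{2j}.$$

By the Hermite expansion, $\alpha_j\ge0$ and $\sum_j\alpha_j=1-2/\pi$. This nonexpansive, positively homogeneous step therefore multiplies lengths by $\sqrt{1-2/\pi}$ and reduces the correlation bound to $r^2$.

After $L$ steps, with $2^L\le C\ln(2B)$, all correlations are at most $1/(4B)$. The Gram matrix of the normalized vectors is then at least $I/2$. So a readout of norm at most $2(1-2/\pi)^{-L/2}$ returns $te_i$ exactly. Since $G_t\le1$ and $K_t\le\|V\|$,

$$\sum_tK_tG_t\le2(L+1)(1-2/\pi)^{-L/2}\le C2^L\le C\ln(2n).$$

Let $N_j$ count the terms of (2) in block $j$. The error in that block is zero if $N_j\le1$, and at most $(\|V\|+1)N_j$ otherwise. Finally,

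$$\mathbb E\sum_jN_j^2\mathbf 1_{N_j\ge2}\le2\,\mathbb E\sum_jN_j(N_j-1)\le2k^2/q.\qquad\square$$

With $q$ of order $k\ln^3n$, the relative error tends to zero, using $O(k\ln^4n)$ measurements and logarithmic total gain. For $k=n^{0.9}$ and the same dimensions, Theorem 3 requires total gain $n^{0.05-o(1)}$ on every RIP matrix. Theorem 5 concerns random supports, and it gives no guarantee for every sparse signal.

## 5. Conclusion

For RIP matrices with $n\le km^{1/4}$, we proved that the product of reading time $T+1$, input gain and disturbance gain must be of order at least $\sqrt{n/m}$ in any network of the form (3). Adding neurons or redesigning weights and activations cannot avoid this cost. For random $\pm1$ matrices with enough measurements, a leaky LPNN with $n+m$ neurons attains it at a fixed accuracy.

Several questions remain. For $n>km^{1/4}$, Corollary 1 gives a lower bound that we have not matched. The optimal dependence on the accuracy is not determined. The second network of [1], whose multiplier scales the recurrent weights, lies outside the form (3).

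## References

[1] C.-S. Leung, J. Sum, A.G. Constantinides, Recurrent networks for compressive sampling, Neurocomputing 129 (2014) 298–305.

[2] L.O. Chua, G.N. Lin, Nonlinear programming without computation, IEEE Trans. Circuits Syst. 31 (1984) 182–188.

[3] S. Zhang, A.G. Constantinides, Lagrange programming neural networks, IEEE Trans. Circuits Syst. II 39 (1992) 441–452.

[4] C.J. Rozell, D.H. Johnson, R.G. Baraniuk, B.A. Olshausen, Sparse coding via thresholding and local competition in neural circuits, Neural Comput. 20 (2008).

[5] A. Balavoine, C.J. Rozell, J. Romberg, Convergence speed of a dynamical system for sparse recovery, arXiv:1301.1272.

[6] R. Feng, C.-S. Leung, A.G. Constantinides, W.-J. Zeng, Lagrange programming neural network for nondifferentiable optimization problems in sparse approximation, IEEE Trans. Neural Netw. Learn. Syst. 28 (2017).

[7] H. Wang, R. Feng, C.-S. Leung, Fast L1-minimization algorithm for sparse approximation based on an improved LPNN-LCA framework, arXiv:1805.11949.

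[8] V. Roulet, N. Boumal, A. d'Aspremont, Computational complexity versus statistical performance on sparse recovery problems, arXiv:1506.03295.

[9] H. Li, Z. Lin, Accelerated alternating direction method of multipliers: an optimal O(1/K) nonergodic analysis, arXiv:1608.06366.

[10] M. Celentano, A. Montanari, Y. Wu, The estimation error of general first order methods, Proc. COLT, 2020.

[11] S. Neumayer, A. Goujon, P. Bohra, M. Unser, Approximation of Lipschitz functions using deep spline neural networks, arXiv:2204.06233.

[12] Depth bounds for 1-Lipschitz neural networks, arXiv:2612.49038.

[13] C.H. Bennett, E. Bernstein, G. Brassard, U. Vazirani, Strengths and weaknesses of quantum computing, SIAM J. Comput. 26 (1997).

[14] E. Farhi, S. Gutmann, Analog analogue of a digital quantum computation, Phys. Rev. A 57 (1998).

[15] E. Mossel, R. O'Donnell, K. Oleszkiewicz, Noise stability of functions with low influences: invariance and optimality, Ann. Math. 171 (2010).

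[16] D.M. Kane, A small PRG for polynomial threshold functions of Gaussians, Proc. FOCS, 2011.

[17] Z. Kelley, R. Meka, Random restrictions and PRGs for PTFs in Gaussian space, Proc. CCC, 2022.

[18] S. Foucart, H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkhäuser, 2013.

[19] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

[20] J.-M. Lasry, P.-L. Lions, A remark on regularization in Hilbert spaces, Israel J. Math. 55 (1986).

[21] E.J. Candès, The restricted isometry property and its implications for compressed sensing, C. R. Math. 346 (2008).

[22] M. Charikar, K. Chen, M. Farach-Colton, Finding frequent items in data streams, Proc. ICALP, 2002.

[23] A. Daniely, R. Frostig, Y. Singer, Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity, Proc. NeurIPS, 2016.
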